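\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\def\Hc{\mathcal{H}}
\def\Sc{\mathcal{S}}
\def\Ac{\mathcal{A}}
\def\Zc{\mathcal{Z}}
\def\Rc{\mathcal{R}}
\def\Oc{\mathcal{O}}
\def\Fc{\mathcal{F}}
\def\Cc{\mathcal{C}}
\def\Ic{\mathcal{I}}
\def\E{\mathbb{E}}
\def\Rr{\mathbb{R}}
\def\Reg{\mathsf{Ridge}}

\title{Kernelized Reinforcement Learning\\ without Covering the Value Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret analyses in kernelized reinforcement learning are complicated by regression targets that depend on the regression data. Vakili and Olkhovskaya (2023) state a regret bound of order $H^2T^{(d+\alpha/2)/(d+\alpha)}\log(T)\sqrt{\log(H/\delta)}$ for their policy $\pi$-KRVI. Under their eigendecay hypothesis, we prove this theorem in two lines. The same lines show that the hypothesis forces the kernel to vanish. For Mat\'ern kernels, the intended application, we show that the statement is false: $\pi$-KRVI can have linear regret. Our main result is a short, elementary proof of the same bound for a modified policy, under a weaker hypothesis that every Mat\'ern kernel satisfies. The policy splits its value function into logarithmically many increments and estimates each one only from later data. No covering of value functions is needed.
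\end{abstract}

\section{Introduction}

Reinforcement learning (RL) on a large state-action space requires a model that transfers information between nearby points. Linear models are the best understood choice \citep{jin2020}, and a reproducing kernel Hilbert space (RKHS) is their natural nonparametric extension. In both cases, optimistic value iteration regresses an estimated value function on the transitions that were used to build it. \citet{yang2020} handle this dependence by a union bound over a cover of all possible value functions. For rough kernels the cover is so large that the regret bound is no longer sublinear.

\citet{vo2023}, henceforth VO, proposed to remove this cost by partitioning the domain. Their main result, Theorem~2, states that over $T$ episodes of length $H$, with probability at least $1-\delta$, the policy $\pi$-KRVI has regret
\begin{equation}\label{eq:goal}
\Rc(T)=\Oc\left(H^2T^{\kappa}\log(T)\sqrt{\log(H/\delta)}\right),\qquad \kappa=\frac{d+\alpha/2}{d+\alpha}.
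\end{equation}
Here $d$ is the dimension of the state-action space, and $\alpha$ describes how the kernel spectrum shrinks on small cubes. They apply the result to Mat\'ern kernels of smoothness $\nu$, with $\alpha=2\nu$. The proof combines an information gain bound, several covering number bounds, an implicit inequality for the confidence width, and a count of the cells of an adaptive partition. It also has a known gap: it covers value functions on one cell, although next states can lie outside that cell. \citet{hu2026} describe the gap and credit it to \citet[Appendix~F]{maran2024}.

\textbf{Main contribution.} We prove three statements about \eqref{eq:goal}.
\begin{enumerate}
\item Under the hypotheses of VO, the bound holds for every policy, including $\pi$-KRVI (Theorem~\ref{thm:literal}). This is their theorem as stated, but it holds for a degenerate reason.
\item The bound holds for a modified policy, $\Delta$-KRVI, under a weaker kernel hypothesis that includes all Mat\'ern kernels with $\alpha=2\nu$ (Theorem~\ref{thm:main}). Nothing is lost in the dependence on $T$, $H$ or $\delta$.
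\item For $\pi$-KRVI itself, the Mat\'ern case is false (Theorem~\ref{thm:counter}). Thus the second statement cannot be proved for the original policy.
\end{enumerate}

The idea behind Theorem~\ref{thm:main} is to make the optimistic value functions decrease over time, and to split the decrease up to episode $t$ along the binary expansion of $t$. An increment accumulated over $n$ episodes is frozen and then estimated from the \emph{next} $n$ episodes, so every regression has a fixed target. Short blocks have little data. However, the increments over disjoint blocks have bounded total mass, and the mass of an increment bounds both the RKHS norm of its target and the variance of its noise. The regret proof occupies Appendices~\ref{app:conf} and~\ref{app:main}. Its only probabilistic tools are the inequalities of Ville and Azuma--Hoeffding.

\textbf{Other related work.} \citet{vakili2024} posed the optimal regret in this model as an open problem. \citet{maran2024} obtained sublinear regret for all Mat\'ern kernels, with an exponent larger than $\kappa$. The closest result is that of \citet{hu2026}. For Sobolev kernels and Lebesgue transition densities on a cube, they determine the minimax exponent, which is smaller than $\kappa$. We therefore make no claim of optimality. Their algorithm keeps a version space of candidate $Q$-functions, selects the first action by a separate rule, and uses the joint RKHS structure of the local approximation errors. Our proof of \eqref{eq:goal} needs none of these, and it allows any finite reference measure.

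Most of our ingredients have precedents. Regression on small cells is used by \citet{janz2020}, VO and \citet{maran2024}. The bonus for approximation error follows \citet{zanette2020}, and is used cell by cell in \citet{maran2026}. Our noise bound is a Bernstein-type self-normalized bound of the kind proved by \citet{faury2020}, and we sum the widths by the determinant argument found in \citet{abbasi2011}. Decreasing optimistic values and the regret recursion are standard \citep{azar2017}. Estimating differences of value functions from fresh samples comes from variance-reduced value iteration and $Q$-learning \citep{sidford2018,zhang2020,jin2024}. The binary decomposition is the one used in continual counting \citep{dwork2010,chan2011}. What we add is their combination, which removes the value function cover.

\section{Preliminaries and Problem Formulation}

\subsection{Episodic Markov Decision Processes}

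Consider a Markov decision process (MDP) with state-action space $\Zc=\Sc\times\Ac\subset[0,1]^d$, unknown rewards $r_h:\Zc\to[0,1]$ and unknown transition distributions $P_h(\cdot|z)$, for $h\in[H]$. In episode $t$, the environment chooses $s_1^t$, possibly depending on the past. The agent follows a policy $\pi^t$, visits the pairs $z_h^t=(s_h^t,a_h^t)$, and observes $r_h(z_h^t)$ and $s_{h+1}^t\sim P_h(\cdot|z_h^t)$.

Write $[P_hg](z)=\E_{s'\sim P_h(\cdot|z)}\,g(s')$. The values of a policy are given by $V_{H+1}^\pi=0$, $Q_h^\pi=r_h+P_hV_{h+1}^\pi$ and $V_h^\pi(s)=Q_h^\pi(s,\pi_h(s))$. The optimal values $Q_h^\star,V_h^\star$ satisfy the same recursion with a maximum over actions. The regret is
\[
\Rc(T)=\sum_{t=1}^T\left(V_1^\star(s_1^t)-V_1^{\pi^t}(s_1^t)\right).
\]
Like VO, we suppose that greedy actions exist and can be chosen measurably, as they can when $\Ac$ is finite. No bound depends on $|\Ac|$. Throughout, $T\ge2$ and $0<\delta\le1/2$.

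\subsection{Kernel Ridge Regression}\label{sec:krr}

Let $k$ be a continuous positive definite kernel on $[0,1]^d$ with $k(z,z)\le1$. Let $\Hc_k$ be its RKHS, with norm $\|\cdot\|$. A function on $\Zc$ is identified with its extension of least norm. We have $|f(z)|\le\|f\|\sqrt{k(z,z)}\le\|f\|$. For vectors, $|v|$ is the Euclidean norm and $\|v\|_\Lambda^2=v^\top\Lambda v$.

Given inputs $z_1,\dots,z_m$, a vector of targets $y$ and a constant $\lambda>0$, put $K=[k(z_i,z_j)]_{i,j}$ and $\mathbf k(z)=[k(z,z_i)]_i$. The kernel ridge predictor and its uncertainty are
\[
\widehat Q(z)=\mathbf k(z)^\top(K+\lambda^2I)^{-1}y,\qquad
b(z)^2=k(z,z)-\mathbf k(z)^\top(K+\lambda^2I)^{-1}\mathbf k(z).
\]

The policy $\pi$-KRVI keeps a partition into cubes for each step $h$, starting from $\{[0,1]^d\}$. A cell of side $\rho$ holding $m$ observations is split into $2^d$ equal cubes when $\rho^{-\alpha}<m+1$. In episode $t$, for $h=H,\dots,1$, the policy computes $\widehat Q$ and $b$ in each cell from all past step-$h$ observations in that cell, with targets $r_h(z_h^\tau)+V_{h+1}^t(s_{h+1}^\tau)$. It sets $Q_h^t=\min\{\widehat Q+\beta b,H-h+1\}$ and $V_h^t(s)=\max_aQ_h^t(s,a)$, and acts greedily. VO take $\beta$ to be a large constant times $H\sqrt{\log(TH/\delta)}$.

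\subsection{Technical Assumptions}

\begin{assumption}\label{ass}
The transitions have jointly measurable densities $P_h(s'|z)$ with respect to a known measure $\mu$ on $\Sc$ of finite mass $M$. For all $h$ and $s'$, we have $\|r_h\|\le1$ and $\|P_h(s'|\cdot)\|\le1$.
\end{assumption}

This is Assumption~1 of VO with the reference measure made explicit. Their Lemma~1 corresponds to $M=1$, and we allow any constant $M$. For example, Lebesgue densities with norm at most $M$ are covered by taking $\mu$ to be $M$ times Lebesgue measure. For bounded measurable $g$,
\begin{equation}\label{eq:norm}
\|P_hg\|\le\int|g|\,d\mu .
\end{equation}
Indeed, for any finite sum $u=\sum_ic_ik(z_i,\cdot)$ we have $\sum_ic_i[P_hg](z_i)=\int g(s')\langle P_h(s'|\cdot),u\rangle\,d\mu(s')\le\|u\|\int|g|\,d\mu$, and the Riesz representation theorem applies. Taking $g=1$ shows that $M\ge1$.

The kernel hypothesis of VO is the following.

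\begin{definition}[Polynomial Eigendecay]\label{def:eig}
There are constants $C_p,C_1,\alpha>0$, $p>1$ and $\eta\ge0$, with $\tilde p=p(1-2\eta)>1$, such that on every cube of side $\rho$ in $[0,1]^d$ the Mercer expansion $k(z,z')=\sum_j\sigma_j\phi_j(z)\phi_j(z')$ satisfies
\begin{equation}\label{eq:eig}
\sigma_j\le C_pj^{-p}\rho^\alpha,\qquad\sup_z|\phi_j(z)|\le C_1j^{p\eta}\qquad\text{for all }j\ge1 .
\end{equation}
\end{definition}

We have spelled out two conventions of VO. The proofs of their Lemmas~2 and~3 need $\tilde p>1$. Their Appendix~D uses the same constants on cells of all sizes; otherwise $\rho^\alpha$ could be absorbed into $C_p$, and $\alpha$ would have no meaning. Our main result needs only the following property.

\begin{definition}[Local Approximation]\label{def:loc}
There are constants $D\ge1$ and $A,\alpha>0$ such that each cube $\Cc\subset[0,1]^d$ of side $\rho$ has a measurable feature map $\varphi:\Cc\to\Rr^D$, with $|\varphi|\le1$, for which the following holds. For every $f\in\Hc_k$ there is $\theta\in\Rr^D$ with
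\[
|\theta|\le\|f\|,\qquad\sup_{z\in\Cc}|f(z)-\theta^\top\varphi(z)|\le A\rho^{\alpha/2}\|f\| .
\]
\end{definition}

\begin{lemma}[Examples]\label{lem:ex}
Definition~\ref{def:loc} is implied by Definition~\ref{def:eig}, with the same $\alpha$, even if \eqref{eq:eig} is required only for $j>D$. It also holds for every Mat\'ern kernel of smoothness $\nu>0$, with $\alpha=2\nu$.
\end{lemma}

\section{Domain Partitioning Value Iteration with Frozen Increments}

We first describe a regression routine for one fixed target, and then the policy. Put
\[
L=(d+D+3)\log(9MHT/\delta).
\]

\subsection{Domain Partitioning}

The routine $\Reg(n,R)$ receives at most $n$ observations $(z_i,y_i)$ of a function with norm at most $R$. It maintains a prediction $\widehat f$ and a width $w$. If $R=0$, both are zero. Otherwise it uses a fixed partition of $[0,1]^d$ into $q^d$ cubes of side $1/q$, with
\[
q=\left\lceil(nR)^{1/(d+\alpha)}\right\rceil,\qquad\epsilon=ARq^{-\alpha/2}.
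\]
Let $z$ lie in a cell with feature map $\varphi$ and $N$ observations so far. Write $\varphi_i=\varphi(z_i)$. With sums over the observations in that cell, set
\begin{gather*}
\Lambda=\frac LR\,I+\sum_i\varphi_i\varphi_i^\top,\qquad
\widehat f(z)=\varphi(z)^\top\Lambda^{-1}\sum_i\varphi_iy_i,\\
w(z)=\left(3\sqrt{RL}+\epsilon\sqrt N\right)\|\varphi(z)\|_{\Lambda^{-1}}+\epsilon .
\end{gather*}
Thus $\widehat f$ is the kernel ridge predictor for the finite-rank kernel $\varphi(z)^\top\varphi(z')$.

\subsection{$\Delta$-KRVI}

For an integer $u\ge1$, let $n_u$ be the largest power of two dividing $u$, and let
\[
\Ic(t)=\{u\ge1:\ u\le t<u+n_u\}.
\]
The map $u\mapsto u-n_u$ deletes the lowest nonzero binary digit. Starting from $t$, it runs through $\Ic(t)$ and then reaches $0$. For example, $\Ic(13)=\{13,12,8\}$.

The policy keeps value functions $H-h+1=V_h^0\ge V_h^1\ge\dots\ge0$, with $V_{H+1}^t=0$. Define their increments and the masses of these increments by
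\[
g_{h,u}=\frac{V_{h+1}^{u-n_u}-V_{h+1}^u}{H}\in[0,1],\qquad R_{h,u}=\int g_{h,u}\,d\mu\le M .
\]
The increments telescope:
\begin{equation}\label{eq:tele}
V_{h+1}^t=H-h-H\sum_{u\in\Ic(t)}g_{h,u}.
\end{equation}

For each $h$, a copy of $\Reg(T,1)$, labelled $(h,0)$, estimates $r_h$. A copy labelled $(h,u)$ estimates $P_hg_{h,u}$ during episodes $u,\dots,u+n_u-1$. We write $\widehat f_{h,u}^t$ and $w_{h,u}^t$ for the outputs of copy $(h,u)$ before episode $t$ is played. Episode $t$ has three parts.

\begin{enumerate}
\item For $h=H,\dots,1$, start copy $(h,t)$ as $\Reg(n_t,R_{h,t})$ with no data, and set
\begin{align*}
U_h^t&=w_{h,0}^t+H\sum_{u\in\Ic(t)}w_{h,u}^t,\\
Q_h^t&=\widehat f_{h,0}^t+H-h-H\sum_{u\in\Ic(t)}\widehat f_{h,u}^t+U_h^t,\\
V_h^t(s)&=\min\left\{V_h^{t-1}(s),\ \max\{0,\max_aQ_h^t(s,a)\}\right\}.
\end{align*}
\item Play the policy $\pi^t$ that is greedy with respect to $Q^t$.
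\item For each $h$, give $(z_h^t,r_h(z_h^t))$ to copy $(h,0)$. For each $u\in\Ic(t)$, give $(z_h^t,g_{h,u}(s_{h+1}^t))$ to copy $(h,u)$.
\end{enumerate}

Only $\Oc(\log T)$ regressions are active at each step. Unlike $\pi$-KRVI, the policy also computes one integral against $\mu$ per step. We do not study the cost of that computation.

\section{Main Results and Regret Analysis}

We begin with Theorem~2 of VO under its own hypotheses. All other proofs are in the appendix.

\begin{theorem}[Regret under Polynomial Eigendecay]\label{thm:literal}
Under Assumption~\ref{ass} and Definition~\ref{def:eig}, every policy has $\Rc(T)\le AHT^\kappa$, where $A^2=C_1^2C_p\sum_{j\ge1}j^{-\tilde p}$. In particular, $\pi$-KRVI satisfies \eqref{eq:goal}.
\end{theorem}

\begin{proof}
On a cube of side $\rho$, we have $k(z,z)=\sum_j\sigma_j\phi_j(z)^2\le A^2\rho^\alpha$. Taking $\rho=T^{-1/(d+\alpha)}$ gives $0\le r_h(z)\le\sqrt{k(z,z)}\le AT^{\kappa-1}$ for all $h$ and $z$.
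\end{proof}

Letting $\rho\to0$ gives $k=0$, and then no transition density belongs to $\Hc_k$. The defect of Definition~\ref{def:eig} is that it asks even the leading terms of the expansion to vanish on small cubes. Definition~\ref{def:loc} exempts $D$ of them. In the next two results, implied constants depend only on $d,\alpha,D,A$ and $M$.

\subsection{Confidence Intervals for a Frozen Target}

\begin{theorem}[Confidence Interval]\label{thm:conf}
Let $k$ satisfy Definition~\ref{def:loc}. Fix $n\le T$, $R\le M$ and $f$ with $\|f\|\le R$. Suppose that, for a filtration $(\Fc_i)$, the input $z_i$ is $\Fc_{i-1}$-measurable, the target $y_i\in[0,1]$ is $\Fc_i$-measurable, and $\E[y_i|\Fc_{i-1}]=f(z_i)$. Let $\widehat f_i,w_i$ be the outputs of $\Reg(n,R)$ after $i-1$ observations.
\begin{enumerate}
\item[(a)] With probability at least $1-\delta/(4HT)$, we have $|\widehat f_i(z)-f(z)|\le w_i(z)$ for all $i$ and $z$.
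\item[(b)] Always, $\sum_{i\le n}w_i(z_i)=\Oc\left(\sqrt{L\log T}\,\big((nR)^{1/2}+(nR)^\kappa\big)\right)$.
\end{enumerate}
\end{theorem}

The bound in (b) depends on $n$ and $R$ only through their product, and it vanishes as $nR\to0$. This is what allows the policy to start a new regression in every episode.

\subsection{Regret of $\Delta$-KRVI}

\begin{theorem}[Regret of $\Delta$-KRVI]\label{thm:main}
Under Assumption~\ref{ass} and Definition~\ref{def:loc}, with probability at least $1-\delta$, the policy $\Delta$-KRVI has
\[
\Rc(T)=\Oc\left(H^2T^{\frac{d+\alpha/2}{d+\alpha}}\sqrt{\log(T)\log(TH/\delta)}\right).
\]
\end{theorem}

Since $\log(TH/\delta)=\Oc(\log(T)\log(H/\delta))$, this implies \eqref{eq:goal}. By Lemma~\ref{lem:ex}, for every Mat\'ern kernel we obtain
\[
\Rc(T)=\Oc\left(H^2T^{\frac{\nu+d}{2\nu+d}}\log(T)\sqrt{\log(H/\delta)}\right).
\]

\subsection{Regret of $\pi$-KRVI with a Mat\'ern Kernel}

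VO assert the last bound for $\pi$-KRVI. The next result shows that it fails. It is not used in the proofs of the upper bounds.

\begin{theorem}[Linear Regret of $\pi$-KRVI]\label{thm:counter}
Fix $d\ge213$ and $\lambda>0$. Let $k(z,z')=(1+|z-z'|)e^{-|z-z'|}$, a Mat\'ern kernel with $\nu=3/2$, and let $\alpha=3$. There is a constant $B=B(d)$ with the following property. Suppose that $\sqrt{\log T}\le\beta\le T^{1/200}$ and that $T$ is large. Then there are a finite MDP with $H=3$ and two actions, satisfying Assumption~\ref{ass} with $M=5B$, and a rule for choosing initial states, such that $\pi$-KRVI has
\[
\Rc(T)\ge T/(3B)
\]
with probability $1-o(1)$ as $T\to\infty$, however it breaks ties. The transition probabilities $P_h(s'|\cdot)$ themselves also have RKHS norm at most $1$.
\end{theorem}

For fixed $\delta$, this range of $\beta$ includes the choice of VO with any large constant. In the example, two nearby inputs have the same transition distribution. The value function becomes slightly correlated with the next states sampled from one of them, but not with those sampled from the other. The regression reads this bias as a slope and extrapolates it to a third input, where the optimal action is then never played. Amplification of a small bias by extrapolation is familiar from misspecified linear models \citep{lattimore2020}. Here the model is well specified, and the bias comes from reusing the data.

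\section{Conclusion}

The bound \eqref{eq:goal} has an elementary proof once each regression target is fixed before its data are collected. Both of our changes to the statement of VO address real defects: the original kernel hypothesis is degenerate, and the original policy can have linear regret with a Mat\'ern kernel. Our counterexample uses a finite state space, adaptive initial states and a large dimension. We have not determined whether $\pi$-KRVI satisfies \eqref{eq:goal} under additional restrictions, such as bounded Lebesgue densities on a full cube.

\begin{thebibliography}{99}

\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi2011}
Abbasi-Yadkori, Y., P\'al, D., and Szepesv\'ari, C. (2011). Improved algorithms for linear stochastic bandits. \emph{NeurIPS}.

\bibitem[Azar et~al.(2017)]{azar2017}
Azar, M.~G., Osband, I., and Munos, R. (2017). Minimax regret bounds for reinforcement learning. \emph{ICML}.

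\bibitem[Chan et~al.(2011)]{chan2011}
Chan, T.-H.~H., Shi, E., and Song, D. (2011). Private and continual release of statistics. \emph{ACM Transactions on Information and System Security}, 14(3).

\bibitem[Dwork et~al.(2010)]{dwork2010}
Dwork, C., Naor, M., Pitassi, T., and Rothblum, G.~N. (2010). Differential privacy under continual observation. \emph{STOC}.

\bibitem[Faury et~al.(2020)]{faury2020}
Faury, L., Abeille, M., Calauz\`enes, C., and Fercoq, O. (2020). Improved optimistic algorithms for logistic bandits. \emph{ICML}.

\bibitem[Hu and Simchi-Levi(2026)]{hu2026}
Hu, H. and Simchi-Levi, D. (2026). Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045.

\bibitem[Janz et~al.(2020)]{janz2020}
Janz, D., Burt, D.~R., and Gonz\'alez, J. (2020). Bandit optimisation of functions in the Mat\'ern kernel RKHS. \emph{AISTATS}.

\bibitem[Jin et~al.(2020)]{jin2020}
Jin, C., Yang, Z., Wang, Z., and Jordan, M.~I. (2020). Provably efficient reinforcement learning with linear function approximation. \emph{COLT}.

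\bibitem[Jin et~al.(2024)]{jin2024}
Jin, Y., Karmarkar, I., Sidford, A., and Wang, J. (2024). Truncated variance reduced value iteration. arXiv:2405.12952.

\bibitem[Lattimore et~al.(2020)]{lattimore2020}
Lattimore, T., Szepesv\'ari, C., and Weisz, G. (2020). Learning with good feature representations in bandits and in RL with a generative model. \emph{ICML}.

\bibitem[Maran et~al.(2024)]{maran2024}
Maran, D., Metelli, A.~M., Papini, M., and Restelli, M. (2024). Local linearity: the key for no-regret reinforcement learning in continuous MDPs. \emph{NeurIPS}. arXiv:2410.24071.

\bibitem[Maran and Szepesv\'ari(2026)]{maran2026}
Maran, D. and Szepesv\'ari, C. (2026). Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967.

\bibitem[Sidford et~al.(2018)]{sidford2018}
Sidford, A., Wang, M., Wu, X., Yang, L.~F., and Ye, Y. (2018). Near-optimal time and sample complexities for solving discounted Markov decision process with a generative model. arXiv:1806.01492.

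\bibitem[Vakili(2024)]{vakili2024}
Vakili, S. (2024). Open problem: Order optimal regret bounds for kernel-based reinforcement learning. \emph{COLT}.

\bibitem[Vakili and Olkhovskaya(2023)]{vo2023}
Vakili, S. and Olkhovskaya, J. (2023). Kernelized reinforcement learning with order optimal regret bounds. \emph{NeurIPS}. arXiv:2306.07745.

\bibitem[Wendland(2005)]{wendland2005}
Wendland, H. (2005). \emph{Scattered Data Approximation}. Cambridge University Press.

\bibitem[Yang et~al.(2020)]{yang2020}
Yang, Z., Jin, C., Wang, Z., Wang, M., and Jordan, M.~I. (2020). Provably efficient reinforcement learning with kernel and neural function approximations. \emph{NeurIPS}.

\bibitem[Zanette et~al.(2020)]{zanette2020}
Zanette, A., Lazaric, A., Kochenderfer, M., and Brunskill, E. (2020). Learning near optimal policies with low inherent Bellman error. \emph{ICML}.

\bibitem[Zhang et~al.(2020)]{zhang2020}
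Zhang, Z., Zhou, Y., and Ji, X. (2020). Almost optimal model-free reinforcement learning via reference-advantage decomposition. \emph{NeurIPS}.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:ex} (Examples)}

\textbf{Polynomial eigendecay.} By Mercer's representation, the restriction of $f$ to $\Cc$ equals $\sum_j\theta_j\sqrt{\sigma_j}\phi_j$ with $\sum_j\theta_j^2\le\|f\|^2$. Take $\varphi=(\sqrt{\sigma_j}\phi_j)_{j\le D}$, so that $|\varphi(z)|^2\le k(z,z)\le1$. By Cauchy--Schwarz, the remaining terms contribute at most $\|f\|\,(C_1^2C_p\rho^\alpha\sum_{j>D}j^{-\tilde p})^{1/2}$.

\textbf{Mat\'ern kernels.} Here $k(z,z')=\int e^{i\omega\cdot(z-z')}S(\omega)\,d\omega$, where $S(\omega)$ is proportional to $(c+|\omega|^2)^{-\nu-d/2}$ for some $c>0$. Fix $z_0\in\Cc$, and regard the complex space $L^2(S\,d\omega)$ as a real Hilbert space. The functions $e_z(\omega)=e^{i\omega\cdot(z-z_0)}$ satisfy $\langle e_z,e_{z'}\rangle=k(z,z')$. Hence each $f\in\Hc_k$ has the form $f(z)=\langle F,e_z\rangle$ with $\|F\|=\|f\|$.

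Let $\ell=\lfloor\nu\rfloor$. Let $E$ consist of the real polynomials in $i\omega$ of degree at most $\ell$, multiplied by $\mathbf 1\{|\omega|\le1/\rho\}$. Its dimension is $D=\binom{d+\ell}{d}$. For $z\in\Cc$, Taylor's theorem gives
\[
\operatorname{dist}(e_z,E)^2\le\int_{|\omega|\le1/\rho}\big(\sqrt d\,\rho|\omega|\big)^{2\ell+2}S(\omega)\,d\omega+\int_{|\omega|>1/\rho}S(\omega)\,d\omega=\Oc(\rho^{2\nu}),
\]
since $S(\omega)=\Oc(|\omega|^{-2\nu-d})$ and $2\ell+2>2\nu$. Take $\varphi(z)$ and $\theta$ to be the coordinates, in an orthonormal basis of $E$, of the projections of $e_z$ and $F$ onto $E$. \qed

\section{Proof of Theorem~\ref{thm:conf} (Confidence Interval)}\label{app:conf}

Assume $R>0$, since the other case is trivial. The number of cells satisfies
\begin{equation}\label{eq:cells}
q^d\le2^d\max\{1,nR\}^{d/(d+\alpha)}\le2^dMT.
\end{equation}

\textbf{Part (a).} Let $\xi_i=y_i-f(z_i)$. Since $y_i\in[0,1]$, we have $|\xi_i|\le1$ and
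\[
\E[\xi_i^2|\Fc_{i-1}]\le\E[y_i|\Fc_{i-1}]=f(z_i)\le R.
\]
Fix a cell. With sums over its observations so far, put
\[
\Xi=\sum_i\xi_i\varphi_i,\qquad G(v)=v^\top\Xi-R\sum_i(v^\top\varphi_i)^2\quad\text{for }|v|\le1.
\]
Because $e^x\le1+x+x^2$ for $|x|\le1$, the process $e^{G(v)}$ is a supermartingale starting at $1$. By Ville's inequality, $G(v)$ ever exceeds $L-1$ with probability at most $e^{1-L}$.

The function $G$ is $3MT$-Lipschitz on the unit ball of $\Rr^D$, and this ball has a $1/(3MT)$-net of at most $(9MT)^D$ points. Take a union bound over the net and the cells. Outside an event of probability $2^dMT(9MT)^De^{1-L}\le\delta/(4HT)$, in every cell and at all times,
\[
v^\top\Xi\le R\|v\|_\Lambda^2+L\qquad\text{for all }|v|\le1.
\]
Since $\Lambda\succeq(L/R)I$, every $v$ with $\|v\|_\Lambda^2=L/R$ lies in the unit ball. Maximizing over these $v$ gives $\|\Xi\|_{\Lambda^{-1}}\le2\sqrt{RL}$.

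Take $\theta$ from Definition~\ref{def:loc}, and put $e_i=f(z_i)-\theta^\top\varphi_i$. Then $|\theta|\le R$, $|e_i|\le\epsilon$, and
\[
\widehat f(z)-\theta^\top\varphi(z)=\varphi(z)^\top\Lambda^{-1}\Big(\Xi-\frac LR\,\theta+\sum_ie_i\varphi_i\Big).
\]
The three terms in parentheses have $\Lambda^{-1}$-norms at most $2\sqrt{RL}$, $\sqrt{RL}$ and $\epsilon\sqrt N$. The last bound holds because $\sum_ie_iv^\top\varphi_i\le\epsilon\sqrt N\|v\|_\Lambda$ for all $v$. Cauchy--Schwarz and $|f(z)-\theta^\top\varphi(z)|\le\epsilon$ now give (a).

\textbf{Part (b).} Let $x_i=\|\varphi_i\|_{\Lambda^{-1}}^2$, computed just before observation $i$. Then $x_i\le R/L\le M$, and the observation multiplies $\det\Lambda$ by $1+x_i$. Within one cell, therefore,
\[
\sum_ix_i\le(1+M)\sum_i\log(1+x_i)\le(1+M)D\log(1+MT)=:\Gamma.
\]
If the cell receives $N_\Cc$ observations in total, then $\sum_i\sqrt{x_i}\le\sqrt{N_\Cc\Gamma}$. Summing over cells,
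\[
\sum_iw_i(z_i)\le\sum_\Cc\left(3\sqrt{RL\Gamma N_\Cc}+\epsilon N_\Cc(\sqrt\Gamma+1)\right)\le3\sqrt{L\Gamma\,nR\,q^d}+\epsilon n(\sqrt\Gamma+1).
\]
By \eqref{eq:cells}, $\sqrt{nR\,q^d}\le2^{d/2}\big((nR)^{1/2}+(nR)^\kappa\big)$. By the choice of $q$, $\epsilon n\le A(nR)^\kappa$. This proves (b). \qed

\section{Proof of Theorem~\ref{thm:main} (Regret of $\Delta$-KRVI)}\label{app:main}

\textbf{Optimism.} The function $g_{h,u}$ is determined by the episodes before $u$, and copy $(h,u)$ uses only episodes from $u$ onward. Condition on the history before episode $u$. By \eqref{eq:norm}, Theorem~\ref{thm:conf} then applies to this copy with the fixed target $P_hg_{h,u}$. It also applies to copy $(h,0)$ with target $r_h$. There are at most $2HT$ copies, so all confidence intervals hold with probability at least $1-\delta/2$. On this event, \eqref{eq:tele} gives
\begin{equation}\label{eq:sandwich}
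0\le Q_h^t-r_h-P_hV_{h+1}^t\le2U_h^t .
\end{equation}
Induction on $t$, and downward on $h$ within each episode, gives $Q_h^t\ge Q_h^\star\ge0$ and $V_h^t\ge V_h^\star$. Since $Q_h^t\ge0$ and $\pi^t$ is greedy, we also have $V_h^t(s_h^t)\le Q_h^t(z_h^t)$.

\textbf{Regret recursion.} Put $E_h^t=V_h^t-V_h^{\pi^t}$. By \eqref{eq:sandwich},
\[
E_h^t(s_h^t)\le2U_h^t(z_h^t)+[P_hE_{h+1}^t](z_h^t).
\]
The terms $[P_hE_{h+1}^t](z_h^t)-E_{h+1}^t(s_{h+1}^t)$ are martingale differences bounded by $2H$, whether or not the confidence intervals hold. Sum over $h$ and $t$ and apply the Azuma--Hoeffding inequality. With probability at least $1-\delta$,
\begin{equation}\label{eq:regret}
\Rc(T)\le\sum_tE_1^t(s_1^t)\le2\sum_{h,t}U_h^t(z_h^t)+2H\sqrt{2HT\log(2/\delta)}.
\end{equation}

\textbf{Sum of the widths.} Fix $h$ and a power of two $n\le T$. There are at most $T/n$ indices $u\le T$ with $n_u=n$, and their intervals $(u-n,u]$ are disjoint. As $V_{h+1}^t$ decreases in $t$, their increments $g_{h,u}$ sum to at most $1$. Their masses $R_{h,u}$ thus sum to at most $M$. By concavity, for $\gamma\in\{1/2,\kappa\}$,
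\[
\sum_{u\le T:\ n_u=n}(nR_{h,u})^\gamma\le(T/n)^{1-\gamma}(nM)^\gamma=(MT)^\gamma(n/T)^{2\gamma-1}.
\]
Now sum over $n$. For $\gamma=\kappa>1/2$, the sum is geometric and is $\Oc(T^\kappa)$. For $\gamma=1/2$, it is $\Oc(\sqrt T\log T)=\Oc(T^\kappa)$. Theorem~\ref{thm:conf}(b), applied also to the reward copy, yields
\[
\sum_tU_h^t(z_h^t)=\Oc\left(HT^\kappa\sqrt{L\log T}\right).
\]
Substituting into \eqref{eq:regret} proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:counter} (Linear Regret of $\pi$-KRVI)}

In this appendix $T\to\infty$, so $\beta\to\infty$. Implied constants depend only on $d$ and $\lambda$. Any randomness in breaking ties is regarded as part of the choice of $\pi^t$.

\subsection{The MDP}

The action $a\in\{0,1\}$ is the last coordinate. The states form five classes $J,X,Y_0,Y_1,W$, with first coordinates $1/7,\dots,5/7$. Every $\{0,1\}$-valued function of the class and the action is the restriction of one of $2^{10}$ fixed interpolating polynomials. The Mat\'ern RKHS on the cube is the Sobolev space of order $\nu+d/2$ \citep[Chapter~10]{wendland2005}, so it contains these polynomials. Let the integer $B=B(d)\ge1$ bound their norms. Set
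\begin{gather*}
n=\lceil\beta^7\rceil,\qquad N=n^{10},\qquad b_m=\frac{\lambda}{\sqrt{m+\lambda^2}},\qquad F(m)=1-b_m^2+\beta b_m,\\
m_0=\lceil(2B\lambda\beta)^2\rceil,\qquad c=F(m_0)-1 .
\end{gather*}
The function $F$ is decreasing and exceeds $1$. Moreover, $c\to1/(2B)$ and
\begin{equation}\label{eq:slope}
-F'(m)=\Theta(\beta m^{-3/2})\qquad\text{for }m\ge1.
\end{equation}

Let $|X|=n^9$, $|Y_0|=|Y_1|=N$ and $|W|=B$. Place the states of each of these classes on a grid with spacing at least $\beta^{-1/3}$ in the $d-2$ free coordinates. This is possible because $(d-2)/3>70$.

Let $\rho$ be the largest power of $1/2$ with $\rho^{-3}>2N$, and let $\tau=N^{-1/2}=o(\rho)$. The class $J$ consists of
\[
s_-=s_0-\tau e_2,\qquad s_+=s_0+\tau e_2,\qquad s_*=s_0+(\rho/4)e_2,
\]
where $e_2$ is the second coordinate vector and $s_0$ is chosen so that all three lie in one dyadic cube of side $\rho$. We avoid dyadic rational state coordinates, so each pair lies in exactly one cell.

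At every step, the next state is uniform on a class, according to the rules
\[
(J,1)\to X,\qquad(J,0)\to W,\qquad(X,a)\to Y_a .
\]
Each of $Y_0,Y_1,W$ leads to itself. The reward is $c$ on $X\times\{1\}$ and zero elsewhere, so its norm is at most $cB\le1$. For $s'$ in a class $K$, the probability $P_h(s'|\cdot)$ is zero if $K=J$, and otherwise has norm at most $B/|K|\le1$. Setting $\mu(\{s'\})=B/|K|$ gives Assumption~\ref{ass} with $M=5B$. An episode that starts in $J$ with action $0$ has regret $c$.

\subsection{The Policy Is Tabular outside $J$}

Write the predictor in a cell with $m$ observations as $\widehat Q(z)=\sum_i\omega_iy_i$, where $\omega=(K+\lambda^2I)^{-1}\mathbf k(z)$ is as in Section~\ref{sec:krr}. Expanding the square shows that
\begin{equation}\label{eq:weights}
b(z)^2=\Big\|k(z,\cdot)-\sum_i\omega_ik(z_i,\cdot)\Big\|^2+\lambda^2|\omega|^2 .
\end{equation}
In particular, $|\omega|\le b(z)/\lambda$. Since $k(z,z)=1$, the triangle and Cauchy--Schwarz inequalities also give $1\le b(z)\sqrt{1+m/\lambda^2}$. That is, $b(z)\ge b_m$.

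A cell of side $2^{-j}$ splits exactly when its count reaches $8^j$. Call a cell \emph{coarse} if it contains two pairs of $\Zc$ at $\ell_\infty$ distance at least $\beta^{-1/3}$. A coarse cell holds fewer than $\beta$ observations. If its targets lie in $[0,3]$, then
\[
\widehat Q+\beta b\ge(\beta-3\sqrt\beta/\lambda)\,b_\beta\ge3,
\]
so $Q_h^t=4-h$ there. A cell that is not coarse contains at most one pair, or contains only pairs of $J\times\{a\}$ for one action $a$.

Now let $z\notin J\times\Ac$ have been visited $m$ times at step $h$, with average current target $\bar y$. Then
\begin{equation}\label{eq:tabular}
Q_h^t(z)=\min\left\{(1-b_m^2)\,\bar y+\beta b_m,\ 4-h\right\}.
\end{equation}
In a coarse cell both sides equal $4-h$, and otherwise this is ridge regression at a single point. Next states never lie in $J$. Downward induction on $h$ using \eqref{eq:tabular} therefore confirms that all targets lie in $[0,3]$.

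\subsection{The Initial States and a Likely Event}

The environment uses four phases, stopping after episode $T$.
\begin{enumerate}
\item Start at $s_-$ until action $1$ has been played there $N$ times.
\item Start in $Y_1$ for $N^2$ episodes.
\item Start at $s_+$ until action $1$ has been played there $N$ times.
\item Start at $s_*$ in all remaining episodes.
\end{enumerate}
It suffices to show that, with probability $1-o(1)$, action $1$ is never played at $s_*$. Then, whether or not phase 4 is reached, all but $2N+N^2=o(T)$ episodes have regret $c$.

Draw the next states in advance, in independent uniform lists, one for each kind of transition named below. Let $\mathcal L_\pm$ be the lists of $N$ successors of $(s_\pm,1)$. Let $N_x$ be the number of occurrences of $x$ in $\mathcal L_+$, and put
\[
v(x)=F(m_0+N_x)\in[1,2].
\]
Let $y_\pm$ be the average of $v$ over $\mathcal L_\pm$, and let $\bar v$ be its average over $X$. With probability $1-o(1)$, all of the following hold.
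\begin{enumerate}
\item[(i)] Each $x\in X$ occurs between $n/2$ and $2n$ times in each of $\mathcal L_\pm$.
\item[(ii)] For each $a$, no state occurs more than $\beta$ times among the first $2N$ successors of $X\times\{a\}$.
\item[(iii)] Each state of $Y_1$ occurs at least $N/2$ times among the $N^2$ step-3 states of phase 2.
\item[(iv)] $\sum_x(N_x-n)^2\ge N/2$ and $|y_--\bar v|\le n^{-2}$.
\item[(v)] For all $s\in J$ and $m\le T$, the count of each state of $W$ among the first $m$ successors of $(s,0)$ is within $\sqrt{m\log T}$ of $m/B$.
\end{enumerate}
Items (i)--(iii) and (v) follow from Chernoff--Hoeffding bounds and union bounds. Item (iv) follows from Chebyshev's inequality. Indeed, Pearson's statistic $\sum_x(N_x-n)^2/n$ has mean $|X|-1$ and variance at most $2|X|$. Given $\mathcal L_+$, the average $y_-$ has mean $\bar v$ and variance at most $1/N$.

We work on this event. Since $\sum_x(n-N_x)=0$, we obtain from \eqref{eq:slope}, (i) and (iv) that
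\[
\bar v-y_+=\frac1N\sum_x(n-N_x)\big(F(m_0+N_x)-F(m_0+n)\big)=\Omega(\beta n^{-3/2}).
\]
Consequently,
\begin{equation}\label{eq:bias}
y_--y_+=\Omega(\beta n^{-3/2}).
\end{equation}

\subsection{The Value Function after Phase 3}

We show that $V_2^t=v$ on $X$ when phase 3 ends.

\textbf{Phase 1.} By (ii) and \eqref{eq:tabular}, $V_3^t=1$ on $Y_0\cup Y_1$. Fix $x\in X$. After $m$ plays, action $0$ at $x$ has $Q$-value $\min\{F(m),2\}$. After $m$ plays, action $1$ has a $Q$-value in $(1+c,\,1+c+\beta b_m]$. Since $F(m_0)=1+c$, action $0$ is played at most $m_0$ times.

Until it has been played $m_0$ times, action $0$ has $Q$-value at least $F(m_0-1)=1+c+\Omega(\beta^{-2})$. During that time, action $1$ can be played only $\Oc(\beta^6)$ times. By (i), $x$ is visited at least $\beta^7/2$ times. So action $0$ is played exactly $m_0$ times, and action $1$ at least $n/3$ times.

\textbf{Phase 2.} On $Y_1$, the step-3 $Q$-values are $\min\{\beta b_m,1\}$, and they never increase. By (iii), at each state of $Y_1$ some action is greedy after at least $N/4-1$ plays. From then on, $V_3^t\le\beta b_{N/4-1}=o(1)$ at that state. After phase 2, therefore,
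\[
Q_2^t(x,1)\le c+o(1)+\beta b_{n/3}<1\qquad\text{for all }x\in X.
\]

\textbf{Phase 3.} By (ii), we still have $V_3^t=1$ on $Y_0$. Thus $Q_2^t(x,0)>1$, and action $0$ is played on all $N_x$ visits to $x$. At the end, $V_2^t(x)=F(m_0+N_x)=v(x)$.

\subsection{Extrapolation to $s_*$}

At the start of phase 4, the dyadic cube of side $\rho$ containing $J\times\{1\}$ has $2N<\rho^{-3}$ observations at step 1, so it has not been split. These three pairs therefore share a cell. The cell has more than $\beta$ observations, so it is not coarse. Its data are exactly $N$ observations at each of $(s_\pm,1)$, with average targets $y_\pm$.

Put $\psi(r)=(1+r)e^{-r}$ and $u_\pm=\psi(\rho/4\mp\tau)$. Diagonalizing the resulting $2\times2$ system gives
\[
\widehat Q(s_*,1)=\frac{(u_++u_-)(y_++y_-)}{2\,(1+\psi(2\tau)+\lambda^2/N)}-\frac{(u_+-u_-)(y_--y_+)}{2\,(1-\psi(2\tau)+\lambda^2/N)} .
\]
The first fraction is at most $4$. Since $\psi'(r)=-re^{-r}$, we have $u_+-u_-=\Omega(\rho\tau)$ and $1-\psi(2\tau)\le2/N$. By \eqref{eq:bias}, the second fraction is
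\[
\Omega(\rho\tau N\beta n^{-3/2})=\Omega(N^{1/6}\beta n^{-3/2})=\Omega(\beta n^{1/6}).
\]
As $b\le1$, it follows that
\begin{equation}\label{eq:low}
Q_1^t(s_*,1)\le-\Omega(\beta n^{1/6}).
\end{equation}

Next consider $(s_*,0)$ at any time. If its cell is coarse, its $Q$-value is $3$. Otherwise all data in the cell come from $J\times\{0\}$. Let $\overline V\in[0,2]$ be the average of $V_2^t$ over $W$. The $m_s$ observations at $(s,0)$ share a common weight $\omega_s$, and $|\omega_s|\sqrt{m_s}\le1/\lambda$ by \eqref{eq:weights}. By (v), the sum of their targets is within $2B\sqrt{m_s\log T}$ of $m_s\overline V$. Also, \eqref{eq:weights} and $\|1\|\le B$ give $|1-\sum_sm_s\omega_s|\le B$. Hence
\[
Q_1^t(s_*,0)\ge-2B-6B\sqrt{\log T}/\lambda=-\Oc(\beta).
\]

Comparing with \eqref{eq:low}, the policy plays action $0$ at $s_*$. The rest of that episode stays in $W$, so it adds no observations on $J\times\{1\}$, $X$, $Y_0$ or $Y_1$. By \eqref{eq:tabular}, $V_2^t$ is unchanged on $X$, and \eqref{eq:low} holds again in the next episode. By induction, action $1$ is never played at $s_*$. Therefore $\Rc(T)\ge c\,(T-2N-N^2)\ge T/(3B)$ for large $T$. \qed

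\end{document}
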